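\documentclass[aps,prb,onecolumn,notitlepage,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tp}{\mathrm{T}}

\begin{document}

\title{Weight decay selects between centroid and nearest-neighbor rules\\ in ReLU networks optimally trained on heavily corrupted inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A network trained on inputs that look like noise can still classify clean data. At infinite width and to first order in the surviving signal, Tahmassebpur \emph{et al.} found that it does so by comparing a test input with the class centroids. Here we prove what happens at finite width, where features are learned. We consider deep ReLU networks with first-layer biases at a global minimum of the cross-entropy with weak weight decay $\lambda$. The training inputs carry additive or replacement sub-Gaussian noise of strength $p$, with $s=(1-p)\sqrt d\le1$ in dimension $d$. When the width, the dimension, and the number of examples per dimension exceed fixed powers of $1/\lambda$, the rule applied to clean inputs is governed by $\beta=s\sqrt{\log(1/\lambda)}$. As $\beta\to0$ it is the centroid rule, for every balanced dataset of normalized, bounded inputs. As $\beta\to\infty$ it is the nearest-neighbor rule of the \emph{clean} training set, provided that this set consists of boundedly many frequently repeated images and the depth is large enough. In that regime a loss with no knowledge of the noise undoes the corruption. With a suitable norm constraint in place of weight decay and $1/d\ll1-p\ll1/\sqrt d$, we obtain the centroid rule on all test inputs at once, at constant width, from the optimal number $N\gg(1-p)^{-2}$ of examples. For $N\ll1/(1-p)$ we also prove the centroid formula for ensembles of fixed-width networks with smooth bounded activations after a fixed number of gradient steps, with a prefactor whose sign we determine for short training.
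\end{abstract}

\maketitle

\section{Introduction}

Training data are often of lower quality than the data on which a model is used. When the defect lies in the labels there is a mature theory, going back to Ref.~\cite{angluin}. When it lies in the inputs~\cite{goldman}, a further difficulty appears. A clean input may be entirely atypical of the corrupted distribution, so that a small loss says nothing obvious about the predictions that matter.

Several parts of this problem are understood. Weak input noise acts as a regularizer~\cite{bishop}. For linear models the noise can be marginalized~\cite{maaten}, and very strong noise leads to generative rules such as naive Bayes~\cite{wager}. Algorithms built around the noise can remove its bias, given several corrupted copies of each example~\cite{cesa}. Kernel regression under a change of test distribution has been treated by the replica method~\cite{canatar}.

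Our starting point is the work of Tahmassebpur, Bhuiyan, Kim, and Lesser~\cite{source}. They observed that ordinary multi-layer perceptrons (MLPs) classify clean images well above chance after training on inputs that are more than $90\%$ corrupted. By expanding the neural tangent kernel~\cite{jacot} to first order around pure noise, they traced this to a nearest-class-mean, or centroid, rule. Their discussion raises two questions. Does the rule persist with finite width, feature learning, and other losses, as their experiments suggest? And is there a controlled route from the centroid rule toward what could be learned from clean data?

In this paper we answer both questions for ReLU networks that minimize the cross-entropy with their weight norm under control. Let $s$ be the signal-to-noise amplitude of one whole example and $\lambda$ the weight decay. Given enough width, features, and data, the network is a centroid classifier when $\log(1/\lambda)\ll s^{-2}$. This includes $\lambda=s^A$ for arbitrarily large $A$, so fitting the corrupted data to higher and higher orders in $s$ leaves the rule unchanged. The rule does change at a nonperturbative scale. For data made of boundedly many images or high-dimensional clusters, a deep enough network becomes a nearest-neighbor classifier when $\log(1/\lambda)\gg s^{-2}$. Its prototypes are clean images that it has never seen. We also find the optimal sample size for the centroid rule to hold on all inputs at once. In the opposite regime of scarce data, we prove the formula of Ref.~\cite{source} for gradient descent at fixed width.

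The mechanism behind the main result is extrapolation. Corrupted data determine the logits along a clean direction up to about $\sqrt{\log(1/\lambda)}$ standard deviations of the noise. A clean input lies $\sqrt d$ standard deviations out. We show that a ReLU network of small norm bridges this gap linearly, with an error bound independent of width and dimension.

Several ingredients come from earlier work. ReLU networks are known to be eventually linear along rays~\cite{hein,xu}. Gaussian kernel classifiers are known to interpolate between a linear rule and the nearest-neighbor rule as the bandwidth varies~\cite{specht}. We use norm-based capacity bounds~\cite{neyshabur,golowich} and Barron's sampling argument~\cite{barron}. The closest feature-learning results show that two-layer (leaky) ReLU networks learn linear rules on symmetric or nearly orthogonal data~\cite{lyu,frei,zhang}. Our centroid theorems allow any depth, any number of classes, and clean data with no such structure.

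Section~\ref{sec:results} sets up the models and states the theorems. Section~\ref{sec:analysis} derives the results on loss minimizers, and Sec.~\ref{sec:discussion} discusses their scope. Appendix~\ref{app:approx} constructs the comparison networks used in the derivation, and Appendix~\ref{app:gd} treats gradient descent.

\section{Corruption models and main results}\label{sec:results}

\subsection{Corruption models and setup}

Clean inputs lie in
\[
\cX=\{x\in[-R,R]^d:\ |x|^2=d\},
\]
where $|\cdot|$ is the Euclidean norm. We write $u=x/\sqrt d$ for the corresponding unit vector. The clean training set $(x_\chi,y_\chi)$, $\chi=1,\dots,N$, has $N/C$ examples in each of $C\ge2$ classes and is otherwise arbitrary. Repeated images are allowed; they describe training with resampled noise. The average over the examples of class $i$ is $\langle\cdot\rangle_i$, and $\bar u^i=\langle u\rangle_i$.

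Let $\xi\in\R^d$ have independent, identically distributed sub-Gaussian entries of mean zero and variance one. Put $\eps=1-p$. As in Ref.~\cite{source}, \emph{additive noise} turns $x$ into $\tilde x=\eps x+(1-\eps)\xi$. \emph{Replacement noise} keeps each feature $x_k$ independently with probability $\eps$ and otherwise substitutes $\xi_k$. Every example is corrupted once, independently of the others. In both models
\begin{equation}\label{eq:split}
\tilde x=\eps x+\xi+\zeta,
\end{equation}
where the entries of $\zeta$ are independent of one another, centered, and of variance $O(\eps)$. Two combinations of the parameters will recur:
\begin{equation}
s=\eps\sqrt d,\qquad \omega=\sqrt\eps+\sqrt{d/N}.
\end{equation}
We assume $s\le1$ throughout.

Limits refer to sequences of problems with $d\to\infty$. The class count $C$, the depth $L\ge2$, the bound $R$, and the noise law are fixed, as is any parameter declared fixed below. Everything else may vary. The symbols $\lesssim$ and $O(\cdot)$, and the constants $c,c',c_1,c_2>0$, depend only on fixed quantities. A subscript $P$ indicates a bound in probability over the corruption.

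\subsection{A family of decision rules}

For a test input $x_*\in\cX$ and an inverse temperature $\beta>0$, define the class scores
\begin{equation}
S_i(x_*;\beta)=\frac1\beta\log\bigl\langle e^{\beta\,u\cdot u_*}\bigr\rangle_i .
\end{equation}
Their limits $S_i(x_*;0)=\bar u^i\cdot u_*$ and $S_i(x_*;\infty)=\max_{\chi\in i}u_\chi\cdot u_*$ define the centroid rule and the nearest-neighbor rule. Call the training set \emph{$n$-repetitive} if every image that occurs in a class makes up at least a fraction $1/n$ of that class. Then
\begin{equation}\label{eq:ends}
|S_i(x_*;\beta)-S_i(x_*;0)|\le\frac\beta2,\qquad
|S_i(x_*;\beta)-S_i(x_*;\infty)|\le\frac{\log n}\beta .
\end{equation}
The first bound is Hoeffding's lemma and holds for every training set. The second holds for $n$-repetitive sets, by keeping only the largest term of the average.

Let $\Pi$ subtract from a vector in $\R^C$ the mean of its entries. We say that trained logits $f$ \emph{implement} a score $S$ if
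\begin{equation}\label{eq:implement}
\sup_{x_*\in\cX}\Bigl|\Pi\Bigl(\frac{f(x_*)}{\eps d}-S(x_*)\Bigr)\Bigr|\to0\quad\text{in probability.}
\end{equation}
This is a statement about one network and one corrupted training set. With probability tending to one, the network predicts $\arg\max_iS_i(x_*)$ simultaneously for all $x_*$ whose two best scores differ by at least a fixed amount.

\subsection{Networks at the minimum of the loss}

With $\sigma(a)=\max(a,0)$, consider networks with biases in the first layer,
\begin{equation}\label{eq:net}
f_\theta(x)=W_L\,\sigma\bigl(W_{L-1}\cdots\sigma(W_1x+b)\bigr),\qquad
\cN(\theta)=\|(W_1,b)\|_F\prod_{l=2}^L\|W_l\|_F .
\end{equation}
All parameters $\theta$ are trained. The loss $\cL(\theta)$ is the mean cross-entropy on the corrupted examples.

\begin{theorem}[From centroids to nearest neighbors]\label{thm:decay}
Suppose that $\lambda=o(s^{2-2/L})$, that $\omega=o(\lambda^{2+L/2})$, and that all hidden widths are at least $\lambda^{-2}$. Let $\theta$ minimize $\cL(\theta)+\lambda|\theta|^2$ to within $\lambda^2$, and put
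\[
\beta=s\sqrt{\log(1/\lambda)} .
\]
\begin{enumerate}
\item[(a)] If $\beta\to0$, then $f_\theta$ implements the centroid score $S(\cdot\,;0)$, whatever the training set.
\item[(b)] If $\beta\to\infty$, the training set is $n$-repetitive with $n$ fixed, and $L\ge1+\lceil\log_2n\rceil$, then $f_\theta$ implements the nearest-neighbor score $S(\cdot\,;\infty)$.
\end{enumerate}
\end{theorem}

The first hypothesis makes the penalty for representing the centroid rule, of order $\lambda s^{2/L}$, small compared with the loss scale $s^2$. The second holds once $d$ and $N/d$ exceed fixed powers of $1/\lambda$.

Part (b) applies to any fixed $s>0$. If $s$ is small and the noise is additive Gaussian, no classifier has accuracy above $1/C+O(s)$ on fresh corrupted inputs. Yet the network labels every clean training image correctly, provided that images of different classes have overlap bounded away from one. An example is given by the classes $\{\pm x_1\}$ and $\{\pm x_2\}$ with $x_1\perp x_2$, whose centroids vanish. Section~\ref{sec:derivation} extends (b) from repeated images to clusters.

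A direct constraint on the norm gives the centroid rule with much smaller widths and samples.

\begin{theorem}[Centroid rule at the optimal sample size]\label{thm:constraint}
Suppose that $1/d\ll\eps\ll1/\sqrt d$ and $N\eps^2\to\infty$. Fix $K\ge(2C)^{L/2}$, and let all hidden widths be at least $2C$. If $\theta$ minimizes $\cL$ to within $o(s^2)$ subject to $\cN(\theta)\le Ks$, then $f_\theta$ implements the centroid score.

Conversely, let $C=2$ and let the noise be additive Gaussian. If $N\eps^2$ stays bounded, no procedure based on the corrupted data implements the centroid score for all training sets.
\end{theorem}

These networks have learned features. If $|\Pi S(x_*;0)|$ is bounded away from zero, Eqs.~\eqref{eq:implement} and~\eqref{eq:net} force $|W_1u_*|\gtrsim\|W_1\|_F$. For a random first layer the ratio of these two norms is of order $d^{-1/2}$.

\subsection{Networks trained by gradient descent}

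For one test input chosen in advance, Ref.~\cite{source} predicts that $N\eps^2d\gg1$ is enough. Our last result reaches this threshold at fixed width.

Consider an MLP of fixed depth and widths, written as $f(x)=F(Wx/\sqrt d;\vartheta)$. Here $W$ is the first weight matrix, and $\vartheta$ collects the other weights and all biases. The activation is twice continuously differentiable and is bounded together with these two derivatives, as erf and tanh are. The loss is any twice continuously differentiable function of the logits that is invariant under relabeling of the classes. Initially $W$ has independent standard Gaussian entries. Independently, $\vartheta$ has a fixed law of bounded support that is invariant under permutations of the output units.

We run $\tau$ steps of full-batch gradient descent on the mean loss, with step size $N\eta$ for $W$ and $\eta$ for $\vartheta$. Both $\tau$ and $\eta$ are fixed but arbitrary. In this scaling the training pre-activations move by order one. Let $\bar f$ be the trained output averaged over the initialization.

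\begin{theorem}[Centroid response at fixed width]\label{thm:gd}
Suppose that $N\to\infty$, $N\eps\to0$, $N\eps^2d\to\infty$, and $\eps d\ge\log^2d$. For any deterministic $x_*\in\cX$ with $\sum_kx_{*k}=0$,
\begin{equation}\label{eq:gd}
\Pi\bar f(x_*)=B\,\frac{N\eps}{C}\,\Pi S(x_*;0)+o_P(N\eps).
\end{equation}
The bounded coefficient $B$ may depend on $N$, but not on the clean inputs or the noise. For the cross-entropy, or the squared loss $\frac12|f-e_y|^2$ with one-hot targets $e_y$,
\begin{equation}\label{eq:B}
B=\tfrac12\eta\tau\,\E|J_1-J_2|^2+O(\eta^2\tau^2)\quad\text{as }\eta\tau\to0,
\end{equation}
uniformly in $N$. Here $J_i$ is the average of $\nabla_hF_i(h;\vartheta)$ over standard Gaussian $h$, at initialization.
\end{theorem}

Equation~\eqref{eq:gd} is the signal term of Ref.~\cite{source}. As there, the sign of $B$ sets the orientation of the rule. Suppose that the activation has positive derivative and $\vartheta$ is uniform on a box around zero. Then $J_1\ne J_2$ on an open set of parameters, so $B>0$ for short training. We do not determine the sign for long training.

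\section{Analytical treatment}\label{sec:analysis}

We now prove Theorems~\ref{thm:decay} and~\ref{thm:constraint}. The central object is the vector of log-partition functions
\begin{equation}\label{eq:Phi}
\Phi_i(z)=\log\bigl\langle e^{s\,u\cdot z}\bigr\rangle_i,\qquad\text{so that}\qquad \Phi(tu_*)=st\,S(x_*;st).
\end{equation}
We first show that the training loss measures the distance from $f_\theta$ to $\Phi$ on pure noise. We then show that this distance controls the network on clean inputs. Below, $\|g\|_q$ is the $L^q$ norm of $|g(\xi)|$.

\subsection{Homogeneity and tilted noise}

Let $f^0$ be the network $f=f_\theta$ with $b$ set to zero, and let $A=W_1\prod_{l\ge2}\|W_l\|_F$, so that $\|A\|_F\le\cN$. Because $\sigma$ is $1$-Lipschitz and positively homogeneous,
\begin{equation}\label{eq:lip}
f^0(tx)=tf^0(x)\ \ (t\ge0),\qquad |f(x)-f^0(x)|\le\cN,\qquad |f(x)-f(x')|\le|A(x-x')| .
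\end{equation}
If $\zeta$ has independent centered entries of variance at most $a^2$, then $\E|A\zeta|^2\le a^2\|A\|_F^2$. Hence, for any deterministic $\gamma$ and any random $z$, possibly dependent on $\zeta$,
\begin{equation}\label{eq:insens}
\E|f(z+\gamma+\zeta)-f(z)|\le(|\gamma|+a)\,\cN .
\end{equation}
No factor of $d$ appears, although $|\zeta|$ can be of order $a\sqrt d$.

Sub-Gaussianity gives $\E e^{v\cdot\xi}\le e^{c|v|^2}$ for all $v$. For $v=tu$ with $\sqrt d\,u\in\cX$ and $0\le t\le d^{1/4}$, let $Q_v$ be the law whose density with respect to the law of $\xi$ is
\begin{equation}
q_v(\xi)=\exp\Bigl(v\cdot\xi-\sum_k\Lambda(v_k)\Bigr),\qquad \Lambda(a)=\log\E e^{a\xi_1}\ge0 .
\end{equation}
On $[-2R,2R]$ we have $\Lambda(a)=a^2/2+O(|a|^3)$, $\Lambda'(a)=a+O(a^2)$, and $\Lambda''(a)=O(1)$. Since $|v_k|\le Rt/\sqrt d$, a sample $z$ from $Q_v$ has the form
\begin{equation}\label{eq:tilt}
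z=v+\gamma+\zeta,\qquad |\gamma|\lesssim t^2/\sqrt d\le1,
\end{equation}
where $\gamma$ is deterministic and $\zeta$ has independent centered entries of variance $O(1)$.

\subsection{A universal effective loss}

Let $\pi^f$ be the softmax of $f$, and define
\begin{equation}
\rho=\frac1C\sum_ie^{\Phi_i-s^2/2},\qquad
\cE(f)=\E\Bigl[\rho(\xi)\,\KL\bigl(\pi^\Phi(\xi)\,\big\|\,\pi^f(\xi)\bigr)\Bigr]\ge0 .
\end{equation}
By Jensen's inequality, $\Phi_i(z)\ge s\,\bar u^i\cdot z$ and $e^{q\Phi_i(z)}\le\langle e^{qs\,u\cdot z}\rangle_i$ for $q\ge1$. Thus every fixed moment of $e^{\pm\Phi_i(\xi)}$ is $O(1)$. The Hessian of the log-sum-exp function is at most the identity, so $\KL\le|f-\Phi|^2$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:Eupper}
\cE(f)\lesssim\|f-\Phi\|_4^2 .
\end{equation}

\begin{lemma}\label{lem:loss}
For either corruption model there is a number $\cL_0$ such that, for all widths and all $r>0$,
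\[
\E\sup_{\cN(\theta)\le r}\bigl|\cL(\theta)-\cL_0-\cE(f_\theta)\bigr|\lesssim r\omega .
\]
\end{lemma}

\begin{proof}
Let $\ell_i(f)=\log(C^{-1}\sum_je^{f_j})-f_i$ be the cross-entropy minus $\log C$. It is $\sqrt2$-Lipschitz and vanishes at $f=0$.

\emph{Sampling error.} We use two known inequalities, in which the $\varsigma$ are independent random signs. Maurer's contraction inequality~\cite{maurer} gives
\[
\E\sup_f\sum_\chi\varsigma_\chi\ell_{y_\chi}(f(\tilde x_\chi))\le2\,\E\sup_f\sum_{\chi,i}\varsigma_{\chi i}f_i(\tilde x_\chi).
\]
Theorem~1 of Ref.~\cite{golowich} concerns scalar bias-free ReLU networks $g$ of depth $L$ whose layers have Frobenius norms at most $M_1,\dots,M_L$. For any points $z_\chi$ it gives
\[
\E\sup_g\sum_\chi\varsigma_\chi g(z_\chi)\le\bigl(\sqrt{2L\log2}+1\bigr)\prod_lM_l\,\Bigl(\sum_\chi|z_\chi|^2\Bigr)^{1/2}.
\]
We apply it to each output, with $z_\chi=(\tilde x_\chi,1)$. By rescaling the layers we may take $M_l=r^{1/L}$. Since $\E|\tilde x_\chi|^2\le d$, symmetrization yields $\E\sup|\cL-\E\cL|\lesssim r\sqrt{d/N}$.

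\emph{Corruption as a tilt.} Fix an example of class $i$ and put $v=\eps x=su$. Couple $z\sim Q_v$ to $\xi$ maximally, independently in each coordinate. Then
\[
\E(z_k-\xi_k)^2\le2\,\E\bigl[\xi_k^2\,|e^{v_k\xi_k-\Lambda(v_k)}-1|\bigr]\lesssim\eps .
\]
Thus $z=v+\xi+\gamma+\zeta'$, where $|\gamma|\lesssim\eps$ and $\zeta'$ has independent centered entries of variance $O(\eps)$. By Eqs.~\eqref{eq:split} and~\eqref{eq:insens}, both $\E\ell_i(f(\tilde x))$ and $\E\ell_i(f(z))$ are within $O(r\sqrt\eps)$ of $\E\ell_i(f(v+\xi))$. Moreover $\sum_k\Lambda(v_k)=s^2/2+O(\eps)$ and $\E|f(z)|\lesssim r$. Therefore
\[
\E\,\ell_i(f(\tilde x))=\E\bigl[e^{s\,u\cdot\xi-s^2/2}\,\ell_i(f(\xi))\bigr]+O(r\sqrt\eps).
\]
Averaged over the examples, the main term becomes $\E[\rho\sum_i\pi^\Phi_i\ell_i(f)]$. This is $\cE(f)$ plus a constant independent of $f$.
\end{proof}

Replacement noise may leave recognizable exact feature values in the data. The lemma shows that networks of moderate norm cannot exploit them: only the mean and variance of the noise enter the target $\Phi$.

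\subsection{Extrapolation from noise to clean inputs}

\begin{lemma}\label{lem:extra}
There is a constant $c_1$ such that, for every network, every $x_*\in\cX$, and every $1\le t\le d^{1/4}$,
\begin{equation}\label{eq:extra}
\Bigl|\Pi\Bigl(\frac{f(x_*)}{\eps d}-S(x_*;st)\Bigr)\Bigr|\lesssim\frac{\cN+s}{st}+\frac{e^{c_1t^2}}{s}\sqrt{(1+\cN)\,\cE(f)} .
\end{equation}
\end{lemma}

\begin{proof}
Let $v=tu_*$, and draw $z=v+\gamma+\zeta$ from $Q_v$ as in Eq.~\eqref{eq:tilt}. We make three comparisons.

First, Eqs.~\eqref{eq:lip} and~\eqref{eq:insens} give $\E|f(z)-tf^0(u_*)|\lesssim\cN$ and $|f(x_*)-\sqrt d\,f^0(u_*)|\le\cN$. Hence
\begin{equation}\label{eq:c1}
\E\bigl|f(z)-tf(x_*)/\sqrt d\,\bigr|\lesssim\cN .
\end{equation}

Second, $\Phi_i$ is $s$-Lipschitz, so $|\Phi_i(v+\gamma)-\Phi_i(v)|\lesssim s$. Let $\langle\cdot\rangle'$ be the class average reweighted by $e^{s\,u\cdot(v+\gamma)}$. Then $U=\Phi_i(z)-\Phi_i(v+\gamma)$ equals $\log\langle e^{s\,u\cdot\zeta}\rangle'$. Jensen's inequality gives $U\ge U_0=s\langle u\rangle'\cdot\zeta$, where $\E U_0=0$. Together with the bound on $\Lambda''$, it also gives $\E U\le\log\langle\E e^{s\,u\cdot\zeta}\rangle'\lesssim s^2$. Thus $\E|U|\le\E(U-U_0)+\E|U_0|\lesssim s$, and by Eq.~\eqref{eq:Phi}
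\begin{equation}\label{eq:c2}
\E|\Phi(z)-st\,S(x_*;st)|\lesssim s .
\end{equation}

Third, we compare $f$ with $\Phi$. At a given point put $a_i=f_i-\Phi_i-\pi^\Phi\cdot(f-\Phi)$, $D=\max_i|a_i|$, and $\pi_{\min}=\min_i\pi_i^\Phi$. Then $|\Pi(f-\Phi)|\le\sqrt C\,D$ and
\[
\KL(\pi^\Phi\|\pi^f)=\log\Bigl(1+\sum_i\pi^\Phi_i(e^{a_i}-1-a_i)\Bigr).
\]
For $D\le1$ this is at least $\pi_{\min}D^2/6$. It is convex in $f-\Phi$ and vanishes at zero, so for $D>1$ it is at least $\pi_{\min}D/6$. In both cases $D^2\le6(1+D)\KL/\pi_{\min}$. Changing measure and using the Cauchy--Schwarz inequality,
\[
\E D(z)=\E[q_v(\xi)D(\xi)]\le\sqrt{6\,\cE(f)}\;\Bigl(\E\,\frac{q_v^2\,(1+D)}{\rho\,\pi_{\min}}\Bigr)^{1/2},
\]
where the last expectation is over $\xi$. Now $q_v\le e^{v\cdot\xi}$, $1/(\rho\pi_{\min})\lesssim\sum_ie^{-\Phi_i}$, and $\|D\|_2\lesssim1+\cN$. H\"older's inequality therefore gives
\begin{equation}\label{eq:c3}
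\E|\Pi(f(z)-\Phi(z))|\lesssim e^{c_1t^2}\sqrt{(1+\cN)\,\cE(f)} .
\end{equation}
Add Eqs.~\eqref{eq:c1}--\eqref{eq:c3}, divide by $st$, and use $s\sqrt d=\eps d$.
\end{proof}

\subsection{Derivation of the decision rules}\label{sec:derivation}

It remains to bound the norm and the excess loss of a minimizer. We do so by comparing it with the following networks, which are constructed in Appendix~\ref{app:approx}.

\begin{lemma}\label{lem:approx}
Let all hidden widths be at least $m\ge2C$.
\begin{enumerate}
\item[(i)] The map $f(x)=(s\,\bar u^i\cdot x)_i$ is a network with $\cN\le(2C)^{L/2}s$ and $\|f-\Phi\|_4\lesssim s^2$.
\item[(ii)] There is a constant $c_2$ such that, for $1\le T\le c_2/s$, some network has $\cN\lesssim s+s^2T^2$ and $\|f-\Phi\|_4\lesssim e^{-c_2T^2}+m^{-1/2}$.
\item[(iii)] If the training set is $n$-repetitive with $n$ fixed, $L\ge1+\lceil\log_2n\rceil$, and $m$ is large enough, some network has $\cN\lesssim1$ and $\|f-\Phi\|_4\lesssim m^{-1/2}$.
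\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:decay}]
Put $T=\sqrt{\log(1/\lambda)}$, so that $T\to\infty$ and $\beta=sT$. Eventually $\lambda\le s$ and $d=s^2/\eps^2\ge s^2/\omega^4\ge1/\lambda$. Hence any $t$ with $1\le t\lesssim T$ is admissible in Lemma~\ref{lem:extra}.

Let $V=s+\beta^2$ in case (a) and $V=1$ in case (b). Apply Lemma~\ref{lem:approx}(ii) at a large constant multiple of $T$ in case (a), and Lemma~\ref{lem:approx}(iii) in case (b). By Eq.~\eqref{eq:Eupper}, we obtain a network $\theta'$ with $\cN(\theta')\lesssim V$ and $\cE(f_{\theta'})\lesssim\lambda^2$.

Every network satisfies $|\theta|^2\ge L\,\cN(\theta)^{2/L}$. Rescaling its layers produces equality without changing the function, and we rescale $\theta'$ in this way. Comparison with the zero network shows that $\lambda|\theta|^2\le\log C+\lambda^2$. Thus both $\theta$ and $\theta'$ have $\cN\lesssim\lambda^{-L/2}$. On this set the error in Lemma~\ref{lem:loss} is $o_P(\lambda^2)$. With probability tending to one, therefore,
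\[
\cE(f_\theta)+\lambda L\,\cN(\theta)^{2/L}\lesssim\lambda^2+\lambda V^{2/L}\lesssim\lambda V^{2/L}.
\]
Both terms on the left are nonnegative, so
\begin{equation}\label{eq:apriori}
\cN(\theta)\lesssim V,\qquad\cE(f_\theta)\lesssim\lambda V^{2/L}.
\end{equation}

(a) Let $\delta=\lambda V^{2/L}/s^2$, and choose $t$ by $c_1t^2=\frac14\log(1/\delta)$. Since $\delta\ge\lambda$, we have $t\lesssim T$. By Eq.~\eqref{eq:apriori}, the right side of Eq.~\eqref{eq:extra} is at most a constant times
\[
\frac{1+sT^2}{t}+\delta^{1/4}.
\]
If $\lambda\ge s^4$, then $sT^2\lesssim1$ and $V\lesssim s$. Hence $\delta\lesssim\lambda s^{2/L-2}\to0$ and $t\to\infty$. If $\lambda<s^4$, then $\delta\lesssim\sqrt\lambda$ and $t\gtrsim T$, so the first term is $O(1/T+\beta)$. In both cases the bound tends to zero. Finally $st\lesssim\beta\to0$, so Eq.~\eqref{eq:ends} lets us replace $S(\cdot\,;st)$ by $S(\cdot\,;0)$.

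(b) Choose $c_1t^2=T^2/4$. The right side of Eq.~\eqref{eq:extra} is $O(1/\beta+\lambda^{1/4}T/\beta)$, which tends to zero. Since $st\gtrsim\beta\to\infty$, Eq.~\eqref{eq:ends} lets us replace $S(\cdot\,;st)$ by $S(\cdot\,;\infty)$.
\end{proof}

\emph{Clusters.} Exact repetition is not needed in (b). Suppose that $x_\chi=\alpha\hat x_\chi+\sqrt d\,w_\chi$ with a fixed $\alpha\in(0,1]$, that the prototypes $\hat x_\chi\in\cX$ are $n$-repetitive, and that $N^{-1}\sum_\chi w_\chi w_\chi^\tp$ has operator norm at most $\omega^2$. Since $\omega^2\gg1/d$, this permits isotropic deviations as large as the prototypes themselves. Dropping the $w_\chi$ from the term $\eps x_\chi$ in Eq.~\eqref{eq:split} changes the loss by at most $\sqrt2\,sN^{-1}\sum_\chi|Aw_\chi|\lesssim\omega\cN$. Lemma~\ref{lem:loss} thus holds for the prototypes, with $\alpha s$ in place of $s$. The rest of the proof is unchanged, and the network implements $\alpha$ times the nearest-neighbor score of the prototypes.

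\begin{proof}[Proof of Theorem~\ref{thm:constraint}]
Here $\omega/s=(\eps d)^{-1/2}+(N\eps^2)^{-1/2}\to0$. With $r=Ks$, the error in Lemma~\ref{lem:loss} is $o_P(s^2)$. The network of Lemma~\ref{lem:approx}(i) obeys the constraint and has $\cE\lesssim s^4$. Hence $\cE(f_\theta)=o_P(s^2)$. For any fixed $t\ge1$, Lemma~\ref{lem:extra} and Eq.~\eqref{eq:ends} bound the supremum in Eq.~\eqref{eq:implement} by $O(1/t)+o_P(1)$. As $t$ is arbitrary, the first claim follows.

For the converse, draw $x$ uniformly from $\{\pm1\}^d$. Let all examples of class $1$ equal $x$ and all examples of class $2$ equal $-x$. A procedure that succeeds for every sequence of training sets succeeds uniformly over them, and hence for this random one. The maximizer of $f_1-f_2$ over $\{\pm1\}^d$ then agrees with $x$ in a fraction $1-o_P(1)$ of the coordinates. But the coordinates are independent, and each is observed through a Gaussian channel with bounded signal-to-noise ratio $N\eps^2/(1-\eps)^2$. Any estimate of a coordinate is therefore wrong with probability bounded away from zero, a contradiction.
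\end{proof}

\section{Discussion and outlook}\label{sec:discussion}

The centroid rule is not an artifact of infinite width. It holds for single deep ReLU networks that have learned features, and their logits have the same leading coefficient $\eps d$ for every depth, width, and noise law covered above. The reason is that norm control and homogeneity make the network continue linearly what it has learned within the reach of the noise. Weight decay sets that reach. While $s\sqrt{\log(1/\lambda)}$ is small, the network sees only the initial slope of $\Phi$, which is the centroid. When it is large, the network sees the final slope, which belongs to the nearest neighbor.

The results have clear limits. Theorems~\ref{thm:decay} and~\ref{thm:constraint} concern near-global minimizers of networks with biases in the first layer only. We have not shown that gradient descent finds them, although for $L=2$ with weight decay any local minimum with a vanishing hidden unit is global~\cite{haeffele}. The theorems are asymptotic, and the rates supplied by Lemma~\ref{lem:extra} are logarithmic. Our conditions for the nearest-neighbor regime require resources exponential in $1/s^2$, and we have established that regime only for boundedly many images or clusters.

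Three questions follow naturally. One is the form of the rule at $\beta$ of order one, where it may depend on the architecture. Another is whether the nearest-neighbor regime extends to data on continuous manifolds. The last concerns the sample sizes $1/\eps\lesssim N\lesssim1/\eps^2$ between Theorems~\ref{thm:gd} and~\ref{thm:constraint}, which neither of our arguments covers.

\appendix

\section{Construction of the comparison networks}\label{app:approx}

We prove Lemma~\ref{lem:approx}. Since $a=\sigma(a)-\sigma(-a)$, a vector in $\R^C$ can be carried through an additional layer by $2C$ units, at the cost of a constant factor in $\cN$. For $|v|\le1$ we use the sub-Gaussian bounds $\|v\cdot\xi\|_q\lesssim\sqrt q$ and $\Pr(|v\cdot\xi|>T)\le2e^{-c'T^2}$.

\subsection{Cumulant expansion and the linear network}

Fix a class $i$, and let $\psi(r)=\log\langle e^{r\,u\cdot z}\rangle_i$, so that $\Phi_i(z)=\psi(s)$. The derivative $\psi^{(j)}(r)$ is the $j$th cumulant of $u\cdot z$ under the class average reweighted by $e^{r\,u\cdot z}$. In terms of the corresponding moments $M_k$,
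\begin{equation}\label{eq:cum}
\psi^{(j)}=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{I\in\mathcal P}M_{|I|},
\end{equation}
where $\mathcal P$ runs over the partitions of $\{1,\dots,j\}$. The absolute values of the coefficients sum to at most the number of ordered partitions, which is at most $2^jj!$. The inequalities of H\"older and Jensen give
\[
|\psi^{(j)}(r)|\le2^jj!\,\bigl\langle|u\cdot z|^je^{r(u-\bar u^i)\cdot z}\bigr\rangle_i .
\]
For $0\le r\le1$ the $L^4$ norm of the right side is at most $j!\,(c\sqrt j)^j$. Write $\kappa_j(z)=\psi^{(j)}(0)$. Taylor's formula with integral remainder yields
\begin{equation}\label{eq:taylor}
\Bigl\|\Phi_i-\sum_{1\le j<J}\frac{s^j\kappa_j}{j!}\Bigr\|_4\le(cs\sqrt J)^J .
\end{equation}

Since $\kappa_1(z)=\bar u^i\cdot z$, the case $J=2$ is the error bound in (i). The network in (i) has first-layer rows $\pm s\bar u^i$, identity matrices of size $2C$ in the middle, and readout $(I,-I)$. Its norm is at most $(2C)^{L/2}s$.

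\subsection{All orders with one hidden layer}

By Eq.~\eqref{eq:cum}, $\kappa_j/j!$ is a linear combination of products $\prod_{k=1}^j(u^{(k)}\cdot z)$ with unit vectors $u^{(k)}$, of total absolute weight at most $2^j$. With independent random signs $\varsigma_k$, the polarization identity reads
\[
\prod_{k=1}^j(u^{(k)}\cdot z)=\frac{j^j}{j!}\,\E_\varsigma\Bigl[\varsigma_1\cdots\varsigma_j\Bigl(\frac1j\sum_k\varsigma_ku^{(k)}\cdot z\Bigr)^j\Bigr].
\]
Hence $\kappa_j/j!$ is a linear combination of powers $(v\cdot z)^j$ with $|v|\le1$, of total absolute weight at most $(2e)^j\le6^j$.

For $j\ge2$ we replace each power $a^j$ by the mixture of ReLU units
\[
P_j(a)=j(j-1)\int_0^Tb^{j-2}\bigl[\sigma(a-b)+(-1)^j\sigma(-a-b)\bigr]\,db .
\]
The same integral over $[0,\infty)$ equals $a^j$, so $|a^j-P_j(a)|\le|a|^j\mathbf 1_{|a|>T}$. We keep the linear term exactly and take $J=\lceil T^2\rceil+1$. Doing this for every class defines a function $g$. If $sT$ is below a small constant, Eq.~\eqref{eq:taylor} and the Cauchy--Schwarz inequality give
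\[
\|g-\Phi\|_4\lesssim(cs\sqrt J)^J+e^{-c'T^2/8}\sum_{2\le j<J}(cs\sqrt j)^j\lesssim e^{-c_2T^2}.
\]

Assign to a unit $a\,\sigma(w\cdot z+b)$, with $a\in\R^C$, the cost $|a|\,|(w,b)|$. Since $T\ge1$, the mixture $P_j(v\cdot z)$ costs at most $4jT^j$. The total cost of $g$ is therefore
\[
V\le C\Bigl(2s+\sum_{j\ge2}4j(6sT)^j\Bigr)\lesssim s+s^2T^2\lesssim1 .
\]
By homogeneity, $g(z)=V\,\E[a\,\sigma(w\cdot z+b)]$ for a random unit with $|a|=|(w,b)|=1$. Following Ref.~\cite{barron}, we replace the expectation by an average of $m$ independent units. The resulting network $g_m$ has $\cN=V$. The fourth-moment bound for sums of independent variables gives $\E\|g_m-g\|_4^4\lesssim V^4/m^2$. Some realization thus has $\|g_m-g\|_4\lesssim m^{-1/2}$. Carrying its output through the remaining layers proves (ii).

\subsection{Repeated images}

In an $n$-repetitive training set, $\Phi_i$ is the log-sum-exp of at most $n$ affine functions $s\,u\cdot z+\log\nu$, with frequencies $1/n\le\nu\le1$. It can be computed in $\lceil\log_2n\rceil$ rounds of pairwise merging, using
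\[
\log(e^a+e^{a'})=a+\log(1+e^{a'-a}).
\]
Let $G(b)=1/(1+e^{-b})$ be the logistic distribution function, so that $\log(1+e^a)=\int\sigma(a-b)\,dG(b)$. Draw $b_1,\dots,b_k$ independently from $G$, with empirical distribution function $G_k$. Then
\[
\sup_a\Bigl|\log(1+e^a)-\frac1k\sum_{j=1}^k\sigma(a-b_j)\Bigr|\le\int|G_k-G|\,db .
\]
The right side has mean at most $k^{-1/2}\int\sqrt{G(1-G)}\,db\lesssim k^{-1/2}$. By Markov's inequality, we can fix the $b_j$ so that this error is $O(k^{-1/2})$ and $k^{-1}\sum_jb_j^2\lesssim1$.

Each hidden layer performs one round on a list that holds the current values and the constant $1$. For each merged pair it has the $k$ units $\sigma(k^{-1/2}(a'-a-b_j))$, which are read out with weights $k^{-1/2}$. It also has the units $\sigma(\pm a)$ for every entry $a$ of the list. The linear map from the list to the pre-activations has Frobenius norm $O(1)$, uniformly in $k$. So does the map from the units to the next list, and so does the map from $(z,1)$ to the first list. Every layer of the network is a product of at most two of these maps, so $\cN\lesssim1$.

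The width is $O(k)$, so we may take $k\gtrsim m$. Merging is $1$-Lipschitz in the maximum norm, so the errors of the rounds add up to $O(m^{-1/2})$, uniformly in $z$. This proves (iii).

\section{Gradient descent at fixed width}\label{app:gd}

We prove Theorem~\ref{thm:gd}. The hypotheses imply $\sqrt{N/d}=o(N\eps)$, and in particular $N=o(d)$. Write $\E_0$ for the average over the initialization and $\|\cdot\|$ for the operator norm. With examples as rows, Eq.~\eqref{eq:split} reads $\tilde X=\eps X+Y$, where $Y=\Xi+Z$.

\subsection{Dependence on the Gram matrix}

Training depends on the inputs only through the Gram matrix $G=\tilde X\tilde X^\tp/d$ and the initial pre-activations, as noted in Ref.~\cite{wadia}. Indeed, let $h_\chi=W\tilde x_\chi/\sqrt d$, and let $\ell_\chi$ be the loss of example $\chi$ as a function of $(h_\chi,\vartheta)$. One step changes $h_\chi$ by $-\eta\sum_{\chi'}G_{\chi\chi'}\nabla_h\ell_{\chi'}$. Let $\Delta$ be the matrix whose row $\Delta_\chi$ is the sum of $-\eta\nabla_h\ell_\chi$ over all steps. The final pre-activation of the test input is
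\begin{equation}\label{eq:hstar}
h_*=h_*^{\rm init}+\eps\sum_\chi(u_\chi\cdot u_*)\Delta_\chi+\frac1d\,\Delta^\tp Yx_* .
\end{equation}

For $\vartheta$ in a bounded set, $F$, the loss, and their first two derivatives are bounded uniformly in $h$. By induction over the steps, $\vartheta$ stays in a deterministic bounded set and $|\Delta_\chi|\lesssim1$. Now take two runs with the same initial $\vartheta$, Gram matrices $G,G'$ of norm $O(1)$, and initial pre-activation matrices $H,H'$. The gradients are bounded and Lipschitz, so a second induction gives, at the end of training,
\begin{equation}\label{eq:stab}
\frac{\|\Delta-\Delta'\|_F}{\sqrt N}+|\vartheta-\vartheta'|\lesssim\|G-G'\|+\frac{\|H-H'\|_F}{\sqrt N}.
\end{equation}

The entries of $Y$ are independent, centered, uniformly sub-Gaussian, and of variance $1+O(\eps)$. Bernstein's inequality on a net of the unit sphere of $\R^N$~\cite[Secs.~4.4 and 4.6]{vershynin} gives $\|YY^\tp/d-I\|=O_P(\sqrt{N/d}+\eps)$, and likewise $\E\|\Xi\|^2\lesssim d$. Also $\|X\|\le\sqrt{Nd}$ and $\E|Yx_*|^2\lesssim Nd$. The Gram matrix $\Gamma$ of the $N$ training inputs together with $x_*$ therefore satisfies
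\begin{equation}\label{eq:gram}
\|\Gamma-I\|=O_P\bigl(\sqrt{N/d}+\eps\sqrt N\bigr)=o_P(N\eps).
\end{equation}

\subsection{The fluctuation term}

We claim that
\begin{equation}\label{eq:fluct}
\E_0\bigl|d^{-1}\Delta^\tp Yx_*\bigr|=o_P(N\eps).
\end{equation}
Since $\Delta$ depends on $Y$, we compare with the run on the pure noise $\Xi$ from the same initialization. Call its matrix $\Delta^\circ$, and split
\[
\Delta^\tp Yx_*=(\Delta^\circ)^\tp\Xi x_*+(\Delta-\Delta^\circ)^\tp\Xi x_*+\Delta^\tp Zx_* .
\]

Permuting the columns of $\Xi$ and of the initial $W$ together leaves $\Delta^\circ$ unchanged. The rows $V_k$ of $V=\Xi^\tp\Delta^\circ$ are thus exchangeable. Because $\sum_kx_{*k}=0$, averaging over both noise and initialization gives
\[
\E\Bigl|\sum_kx_{*k}V_k\Bigr|^2=d\,\bigl(\E|V_1|^2-\E\,V_1\cdot V_2\bigr)\le2\,\E\|V\|_F^2\lesssim Nd .
\]
The first term therefore contributes $O_P(\sqrt{N/d})$ to Eq.~\eqref{eq:fluct}.

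For the second term we use Tropp's inequality~\cite{tropp}. If $M=\sum_jM_j$ is a sum of independent centered matrices with dimensions at most $d$, then
\[
\E\|M\|^2\lesssim\max\bigl(\|\E MM^\tp\|,\|\E M^\tp M\|\bigr)\log d+\E\max_j\|M_j\|^2\,\log^2d .
\]
Applied to the entries of $Z$, it gives $\E\|Z\|^2\lesssim\eps d\log d+\log^3d=o(\eps^2d^2)$. Hence $\|\tilde X-\Xi\|=o_P(\eps d)$, and the two Gram matrices differ by $o_P(s)$. The initial pre-activations satisfy
\[
\E_0\|H-H^\circ\|_F^2\lesssim\|\tilde X-\Xi\|_F^2/d=o_P(Ns^2).
\]
By Eq.~\eqref{eq:stab}, $\E_0\|\Delta-\Delta^\circ\|_F=o_P(s\sqrt N)$. As $|\Xi x_*|=O_P(\sqrt{Nd})$, the second term contributes $o_P(N\eps)$.

Finally $\E|Zx_*|^2\lesssim N\eps d$, so the third term contributes $O_P(N\eps/\sqrt{\eps d})$. This proves Eq.~\eqref{eq:fluct}.

\subsection{The centroid term}

Condition on the corruption. The initial pre-activations of the $N+1$ inputs are the rows of $\Gamma^{1/2}H^\perp$, where $H^\perp$ has independent standard Gaussian rows $h^\perp_\chi,h^\perp_*$. Consider the reference run with $G=I$ that starts from the $h^\perp_\chi$, and call its results $\Delta^\perp,\vartheta^\perp$. Its law involves neither the clean inputs nor the noise.

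Since $\|\Gamma^{1/2}-I\|\le\|\Gamma-I\|$, Eqs.~\eqref{eq:hstar}--\eqref{eq:fluct} give
\[
\E_0|\vartheta-\vartheta^\perp|+\E_0\Bigl|h_*-h_*^\perp-\eps\sum_\chi(u_\chi\cdot u_*)\Delta^\perp_\chi\Bigr|=o_P(N\eps).
\]
The term $\eps\sum_\chi(u_\chi\cdot u_*)\Delta^\perp_\chi$ is $O(N\eps)$, and $N\eps\to0$. Expanding $F$ to first order, we obtain
\[
\bar f_i(x_*)=\E_0F_i(h_*^\perp;\vartheta^\perp)+\eps\sum_\chi(u_\chi\cdot u_*)\,\E_0\bigl[\nabla_hF_i(h_*^\perp;\vartheta^\perp)\cdot\Delta^\perp_\chi\bigr]+o_P(N\eps).
\]
We finish with the exchangeability argument of Ref.~\cite{source}, applied to the reference run. Its law is invariant under permutations of the examples within a class. It is also invariant under permutations of the classes together with the output units. The first expectation is therefore independent of $i$. The second takes one value $B_1$ if $y_\chi=i$ and another value $B_0$ otherwise. Applying $\Pi$ gives Eq.~\eqref{eq:gd} with $B=B_1-B_0$.

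For the cross-entropy and the squared loss, $-\nabla_h\ell_\chi$ equals $\nabla_hF_{y_\chi}$ plus a function of $(h_\chi,\vartheta)$ that does not depend on the label. In the reference run every variable moves by $O(\eta\tau)$. Hence $\Delta^\perp_\chi$ is $-\eta\tau$ times the initial $\nabla_h\ell_\chi$, up to $O(\eta^2\tau^2)$. Since $h_*^\perp$ and $h_\chi^\perp$ are independent,
\[
B=\eta\tau\,\E[J_1\cdot(J_1-J_2)]+O(\eta^2\tau^2).
\]
The pair $(J_1,J_2)$ is exchangeable, so this is Eq.~\eqref{eq:B}.

\end{document}
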